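# Model-Based Introspective Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster may be able to learn each feature of the future, even though its forecasts affect that future; must it then be able to learn one model of the world from which all those forecasts follow? We study this question in Michael's framework of introspective forecasting, by withholding the feature until training is over. On the negative side, there are environments where each feature can be forecast after $O(1/\varepsilon)$ trials, while learning a model takes arbitrarily many more. On the positive side, separate learners for the features can always be merged into one model, at an additive cost governed by the dimension of the feature class. The two results determine the worst-case number of trials up to a logarithmic factor.

## 1 Introduction

An announced forecast becomes part of the world that it describes. Michael [2015] formalized the task of learning forecasts that remain correct once announced, and solved it when the temporal dynamics are learnable. His learner runs a randomized trial, builds a model of the dynamics, and announces a label that fulfills itself in the model. Only the last step consults the feature being forecast, so one model serves every feature.

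Michael also showed that all features can be forecastable while the dynamics are not learnable. This rules out an exact model. It leaves open a model that gets the successor state wrong, and yet usually gets any given feature right. We ask whether such a model can always be learned, and at what cost.

Let $K$ be the number of labels, and let $v$ be the Natarajan dimension of the feature class, which is its VC dimension when $K=2$. This work makes four contributions: *(i)* it defines model-based learners (cf. Definition 2), and finds the price of insisting on exact models (cf. Proposition 2); *(ii)* it merges arbitrary learners for the individual features into one model, at a cost independent of the numbers of states, features, and dynamics (cf. Theorem 1); *(iii)* it exhibits environments where $\lceil 4/\varepsilon\rceil$ trials suffice for any one feature, but every model needs $\Omega(Kv/\varepsilon)$ (cf. Theorem 2); *(iv)* it concludes that, when each feature is learnable with error $d/m$ from $m$ examples, the worst-case number of trials is $K(d+v)/\varepsilon$ up to a logarithmic factor (cf. Theorem 3).

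We count trials throughout, and make no claims about running time.

## 2 Overview

We first describe the obstacles, and the relation to earlier work.

### 2.1 Known Routes to a Model

One route is to learn the dynamics outright. Its cost is given by their DS dimension [Daniely and Shalev-Shwartz, 2014; Brukhim *et al.*, 2022; Pabbaraju, 2026]. A second is to predict enough features to reconstruct the successor state. Michael [2015] calls the number needed the *invertibility dimension*, and the error is multiplied by it. A third is to take any dynamics consistent with the data, which works when each feature can be learned from its own past values.

A forecaster, however, sees entire successor states, and these may carry privileged information [Vapnik and Vashist, 2009]. Write $[N]=\{1,\dots,N\}$. Adapting an example of Daniely and Shalev-Shwartz [2014], let Nature choose a monotone $\varphi:[N]\to[2N]$ and a set $A\subseteq[N]$. The successor of $x$ is $(\varphi(x),A)$ if $x\in A$, and $(\varphi(x),\emptyset)$ otherwise. The features are the thresholds on the first component, and whether the second is empty.

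Each feature is learnable with error $1/m$ from $m$ examples, and $v\le 2$. Yet the dynamics have dimension $N$, the features do not determine the state, and the last feature can take any pattern of values on $[N]$. None of the three routes gives a bound independent of $N$, whereas Theorem 1 does.

### 2.2 Reconciling Predictions

Separately learned predictors may contradict one another at every input, since each may place its few errors somewhere different. A model must overrule some of them each time, without overruling any one too often. We resolve these conflicts jointly on a batch of inputs, among which the input of interest is hidden. The use of symmetry follows Haussler *et al.* [1994].

For the negative result, we need dynamics that are hard to learn although no feature is. We build them from the classes of Brukhim *et al.* [2022], which come from the hyperbolic groups of Januszkiewicz and Świątkowski [2003].

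### 2.3 Omniprediction and Imitation

Models that are accurate only through given test functions appear in reinforcement learning [Grimm *et al.*, 2020]. Omnipredictors [Gopalan *et al.*, 2022] serve many objectives at once, also when decisions affect outcomes [Kim and Perdomo, 2023]. They compete with a fixed class of hypotheses. Our model must compete with arbitrary learners, each of which is told its feature.

The closest technique is learning from demonstrations [Syed and Schapire, 2007; Joshi *et al.*, 2025]. Once there is a predictor for every feature, agreement with it can be treated as a reward, and Nature as the demonstrator. The guarantees of those works then give a cost logarithmic in the number of features. Hanneke *et al.* [2026] treat infinite answer spaces with boundedly many correct answers per input, while here any number of states may share the correct feature value. We replace the logarithm of the number of features by their dimension, which can be arbitrarily smaller. We also show that this cost persists when every feature is easy on its own.

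## 3 Framework

An ***environment*** comprises finite sets $\mathcal X$ of initial states, $\mathcal Y$ of successor states, and $\mathcal L$ of $K\ge2$ labels, a class $\mathcal T$ of dynamics $t:\mathcal X\to\mathcal Y$, and a class $\mathcal F$ of features $f:\mathcal Y\to\mathcal L$. Michael takes $\mathcal X=\mathcal Y$; it is convenient to let them differ. A ***recorder*** is a function $\lhd:\mathcal X\times\mathcal L\to\mathcal X$.

Nature fixes $t\in\mathcal T$ and a distribution $\mathcal D$ over $\mathcal X$. In a ***trial***, the learner sees a state $s$ drawn from $\mathcal D$, chooses a label $l$, and sees $t(s\lhd l)$. A forecast $l$ is correct at $s$ if it is a fixed-point of the response function $r_s(l)=f(t(s\lhd l))$.

The ***excess*** $\mathrm{exc}_f(h)$ of a hypothesis $h:\mathcal X\to\mathcal L$ is the probability that $r_s$ has a fixed-point but $h(s)$ is not one. It is the amount by which $h$ falls short of the optimal accuracy. We bound its expectation, and Markov's inequality then gives guarantees with any desired confidence.

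An ***example*** is a pair $\langle x,t(x)\rangle$. For $m\ge1$, a feature $f$ is ***$(m,\eta)$-learnable*** if some algorithm, given $f$ and $m$ independent examples, returns $p:\mathcal X\to\mathcal L$ whose error $\Pr[p(x)\ne f(t(x))]$ has expectation at most $\eta$, for every $t\in\mathcal T$ and every distribution of $x$. This is introspective learning under the trivial recorder $s\lhd l=s$. Michael's definition covers all recorders, and so includes this case.

**Definition 1 (Model).** *A **model** $g$ assigns to each $x\in\mathcal X$ a distribution $g(x)$ over $\mathcal Y$. It is **deterministic** if these are point masses. Its **forecast** $g_f(s)$ is the first label $l$ that maximizes $\Pr_{y\sim g(s\lhd l)}[f(y)=l]$.*

For deterministic models this is Michael's rule of announcing the first fixed-point in the model.

**Definition 2 (Model-Based Learner).** *A **model-based learner** is given the environment and the recorder, but no feature. It performs trials, possibly adaptively, and returns a model $g$. It **has excess** $\varepsilon$ if $\mathbb E[\mathrm{exc}_f(g_f)]\le\varepsilon$ for every $t$, $\mathcal D$, and $f$.*

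Recording uniformly random labels yields independent examples. Let $\mathcal Q$ be the distribution of their inputs $s\lhd l$, and let
$$\mathrm{err}_f(g)=\Pr_{x\sim\mathcal Q,\;y\sim g(x)}[f(y)\ne f(t(x))].$$

**Proposition 1 (Condition for Forecasting from a Model).** *For every model $g$ and feature $f$, it holds that $\mathrm{exc}_f(g_f)\le 2K\,\mathrm{err}_f(g)$.*

*Proof.* Let $e_l(s)=\Pr_{y\sim g(s\lhd l)}[f(y)\ne r_s(l)]$. If $e_l(s)<1/2$ for all $l$, then the probability in Definition 1 exceeds $1/2$ exactly for the fixed-points of $r_s$, so $g_f(s)$ is one if any exists. The mean of $\sum_l e_l(s)$ is $K\,\mathrm{err}_f(g)$, and Markov's inequality gives the claim. $\square$

Before using this freedom, we determine the cost of reconstructing the successor state exactly.

**Definition 3 (Fractional Invertibility Dimension).** *The **fractional invertibility dimension** $\tau$ of $\mathcal F$ is the least total $\sum_f\lambda_f$ of non-negative weights such that any two states of $\mathcal Y$ are distinguished by features of total weight at least $1$.*

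Weights in $\{0,1\}$ show that $\tau$ is at most the invertibility dimension. For the non-constant parities on $\{0,1\}^N$, the latter is $N$ while $\tau<2$. For thresholds on $[N]$, both are $N-1$.

**Proposition 2 (Price of Exact Models).** *Let $0<\tau<\infty$. (i) If every feature is $(m,\eta)$-learnable, then $t$ can be learned from $m$ examples with expected error $2\tau\eta$. (ii) For every such $\mathcal F$ there exist $\mathcal X$, $\mathcal T$, and $d$ such that every feature is $(m,d/m)$-learnable for all $m$, but every learner of $t$ from $m\ge\tau d$ examples has worst-case expected error at least $\tau d/(8m)$.*

*Proof.* For (i), decode as with output codes [Allwein *et al.*, 2000]. Learn a predictor $p_f$ for each $f$, and at $x$ choose $y$ minimizing $\Delta(y)=\sum_f\lambda_f\mathbf 1[f(y)\ne p_f(x)]$. If $y\ne t(x)$, then $1\le\Delta(y)+\Delta(t(x))\le2\Delta(t(x))$. The mean of $\Delta(t(x))$ is at most $\tau\eta$.

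For (ii), linear programming duality gives rational weights on pairs of distinct states, with total $\tau$, such that each feature distinguishes pairs of total weight at most $1$. Multiplying by a common denominator $d$ gives a list of $N=\tau d$ pairs, of which each feature distinguishes at most $d$. Let $\mathcal X=\{0,\dots,N\}$. Let $\mathcal T$ contain all maps that send $0$ to a fixed state, and each $i\ge1$ to a member of the $i$-th pair.

Each feature is in doubt on at most $d$ inputs. Since $q(1-q)^m\le1/m$ for $q\in[0,1]$, memorizing the examples gives expected error at most $d/m$.

Now draw $t$ uniformly, and give each $i\ge1$ probability $1/(2m)$. Each is unseen with probability at least $1/2$, and is then mispredicted with probability at least $1/2$. The expected error is at least $N/(8m)$. $\square$

The cost of inexact models is governed by a different quantity.

**Definition 4 (Dimension [Natarajan, 1989]).** *A class of functions **shatters** $z_1,\dots,z_k$ if its restriction to these points contains a product $\{a_1,b_1\}\times\dots\times\{a_k,b_k\}$ with $a_i\ne b_i$ for all $i$. Its **dimension** is the largest such $k$.*

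## 4 Learnability

We use three published results.

*(R1)* [Haussler and Long, 1995] A class with $K$ labels and dimension at most $v$, where $v\ge1$, has at most $(eNK^2/v)^v$ restrictions to any $N\ge v$ points.

*(R2)* [Boucheron *et al.*, 2005, a consequence of Theorem 5.1] Suppose a family of events cuts at most $\Pi$ subsets from any $2n$ points. Let $P_n$ be the empirical distribution of $n$ independent draws from $P$, and let $\beta=4\ln(8\Pi/\delta)/n$. Except with probability $\delta$, every event $E$ in the family satisfies $P(E)\le2P_n(E)+\beta$ and $P_n(E)\le2P(E)+\beta$.

*(R3)* [Brukhim *et al.*, 2022, the finite form of Theorem 2] For every $v\ge1$ there is a finite non-empty set $B$ of words of length $v$ with two properties. First, for each word and each position, another word differs from it exactly at that position. Second, no two positions are shattered by $B$.

We begin by raising the confidence of a learner at an additive cost. The proof combines a leave-one-out reduction [Asilis *et al.*, 2024] with the martingale argument of Aden-Ali *et al.* [2023]. We include it because our examples carry states in place of labels.

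**Proposition 3 (Confidence at an Additive Cost).** *If $f$ is $(m,\eta)$-learnable, then $m+n$ examples yield a predictor whose error is at most $22\eta+8\ln(2/\delta)/n$, except with probability $\delta$.*

*Proof.* Given a list of examples, let algorithm $\mathbb B$ run the assumed learner on $m$ uniform draws from the list.

Consider any list of $j>m$ examples, and apply the learner's guarantee to the uniform distribution on it. The test index is absent from the training draws with probability $(1-1/j)^m\ge1/e$. In that case the draws are uniform on the other indices. Hence $\mathbb B$, trained on the list without a uniformly random entry, errs on that entry with probability at most $e\eta$.

For $m<j\le m+n$, let $a_j$ be the probability, over its own coins, that $\mathbb B$ errs on example $j$ when trained on the first $j-1$. Let $b_j$ be the mean of $a_j$ given those $j-1$ examples.

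Condition on the multiset of the first $j$ examples and on all later examples. This fixes every $a_k$ with $k>j$, and leaves $a_j$ with mean at most $e\eta$. Since $e^a\le1+2a$ on $[0,1]$, removing the terms in increasing order gives $\mathbb E\exp(\sum a_j)\le\exp(2e\eta n)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, conditioning instead on the past gives $\mathbb E\exp(\sum(b_j/2-a_j))\le1$.

By Markov's inequality applied to both, except with probability $\delta$,
$$\textstyle\sum b_j\le2\sum a_j+2\ln(2/\delta)\le4e\eta n+4\ln(2/\delta).$$
At $x$, predict the likeliest output of $\mathbb B$ trained on the first $j-1$ examples, for uniformly random $j$. When this prediction is wrong, the random output is wrong with probability at least $1/2$. The error is thus at most $2\sum b_j/n$. $\square$

We cannot afford a union bound over all features, so we group those that agree on observed successors. Features in a group may, however, disagree on the states that a model invents. The last phase below therefore checks every feature, and not only one per group.

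**Theorem 1 (Sufficient Condition for Learning a Model).** *Let $\mathcal F$ have dimension at most $v$, where $v\ge1$, and let every feature be $(m,\eta)$-learnable, where $0<\eta<1$. For every recorder, some model-based learner performs*
$$m+O\big((v/\eta)\ln(K/\eta)\big)$$
*trials and returns a deterministic model $g$ with $\mathbb E[\mathrm{err}_f(g)]\le109\eta$ for all $t$, $\mathcal D$, and $f$. In particular, it has excess $218K\eta$.*

*Proof.* Write $\Gamma=(2enK^2/v)^v$, and choose the least $n\ge v$ with $\ln(8\Gamma^2/\eta)\le\eta n$. Then $n=O((v/\eta)\ln(K/\eta))$. By *(R1)*, $\mathcal F$ has at most $\Gamma$ restrictions to any $2n$ states. We always apply *(R2)* with $\Pi=\Gamma^2$ and $\delta=\eta$, so that $\beta\le4\eta$. Consider algorithm $\mathbb A$, which records uniformly random labels:

> *Grouping.* Obtain $n$ examples. Group the features that agree on their $n$ successors, and choose one representative per group. Write $\bar f$ for the representative of $f$.
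>
> *Learning.* Obtain $m+n$ further examples. For each representative, apply Proposition 3 to these examples with $\delta=\eta/\Gamma$. Write $p_f$ for the predictor obtained for $\bar f$.
>
> *Reconciling.* Store $n-1$ further inputs from $\mathcal Q$, and a uniformly random $i\in[n]$. To evaluate $g$ at $x$, insert $x$ among the stored inputs at position $i$, obtaining $x_1,\dots,x_n$. Take the first $t'\in\mathcal T$ that minimizes
> $$\max_{f\in\mathcal F}\big|\{j:f(t'(x_j))\ne p_f(x_j)\}\big|,$$
> and set $g(x)=t'(x)$.

Algorithm $\mathbb A$ performs fewer than $m+3n$ trials.

The events $\{y:f(y)\ne f'(y)\}$ cut at most $\Gamma^2$ subsets from any $2n$ states. By *(R2)*, except with probability $\eta$, every $f$ satisfies $\Pr[f(t(x))\ne\bar f(t(x))]\le4\eta$. There are at most $\Gamma$ representatives. So, except with a further probability $\eta$, all their predictors have error at most $22\eta+8\ln(2\Gamma/\eta)/n\le30\eta$. Thus, except with probability $2\eta$,
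$$\mathcal Q(E_f)\le34\eta\ \text{ for all } f,\qquad\text{where } E_f=\{x:f(t(x))\ne p_f(x)\}.\tag{1}$$
Fix an outcome of the first two phases that satisfies (1).

The subset that $E_f$ cuts from $2n$ inputs is determined by $\bar f$ and by the restriction of $f$ to their successors. There are at most $\Gamma^2$ such subsets. By *(R2)*, on $n$ independent inputs the largest empirical frequency of any $E_f$ has mean at most $68\eta+4\eta+\eta=73\eta$.

Now draw the test input $x$ from $\mathcal Q$. The list $x_1,\dots,x_n$ consists of independent draws from $\mathcal Q$, and is independent of $i$. Since $t$ is a candidate in the minimization, the minimum has mean at most $73\eta n$. The minimizer $t'$ depends on the list but not on $i$. Averaging over $i$ gives, for each $f$,
$$\Pr[f(g(x))\ne p_f(x)]\le73\eta,\tag{2}$$
where the probability is over $x$ and the last phase.

Adding (1), (2), and the failure probability $2\eta$ gives $109\eta$. Proposition 1 gives the excess. $\square$

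Definition 2 fixes the feature in advance, although it hides it from the learner. With more passive observation, the feature may even be chosen after inspecting the model.

**Proposition 4 (All Features at Once).** *Suppose the learner of Theorem 1 may also observe $n^2$ states from $\mathcal D$, without their successors. Then it can return a model $\bar g$ with $\mathbb E[\max_f\mathrm{err}_f(\bar g)]\le187\eta$.*

*Proof.* The last phase uses no successors, and its recordings can be simulated. Repeat it independently $n$ times, and let $\bar g$ be the uniform mixture of the resulting models $g_1,\dots,g_n$.

Fix the first two phases subject to (1), and draw fresh inputs $z_1,\dots,z_n$ from $\mathcal Q$. The pairs $\langle z_k,g_k(z_k)\rangle$ are independent and identically distributed. By (2), each lies in $E'_f=\{\langle x,y\rangle:f(y)\ne p_f(x)\}$ with probability at most $73\eta$. These events again cut at most $\Gamma^2$ subsets. By *(R2)*, their largest empirical frequency has mean at most $151\eta$.

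Given $g_1,\dots,g_n$, the mean frequency of $E'_f$ is $\Pr_{x\sim\mathcal Q,\,y\sim\bar g(x)}[f(y)\ne p_f(x)]$. A maximum of means is at most the mean of the maximum, so the largest of these probabilities has mean at most $151\eta$. Adding $34\eta+2\eta$ as before gives the claim. $\square$

It is natural to suspect that $v$ is an artifact of the union bound. Indeed, if every class $f\circ\mathcal T$ has small dimension, then *(R1)* and *(R2)* show that any consistent dynamics serve as a model, however rich $\mathcal F$ is. Once features are learned from entire states, the dependence on $v$ cannot be removed.

**Theorem 2 (Forecastability without a Model).** *For every $v\ge1$ and even $K\ge2$, there is an environment with $K$ labels and a feature class of dimension at most $v$, such that for all $0<\varepsilon\le1/16$:*

*(i) under every recorder, a learner that is given the feature attains expected excess $\varepsilon$ with $\lceil4/\varepsilon\rceil$ trials;*

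*(ii) under a certain recorder, every model-based learner with excess $\varepsilon$ needs at least $Kv/(64\varepsilon)$ trials.*

*The recorder in (ii) records the entire label, and every response function under it has exactly one fixed-point.*

*Proof.* Take $B$ from *(R3)*, and view $C=B\times B$ as a set of words of length $v$ whose letters have two components. Let $J=K/2$ and $\mathcal L=[J]\times\{0,1\}$. Let $\mathcal X=\mathcal L\times\{0,\dots,v\}$. For $i\ge1$, call $(j,i)$ the *cell* of the state $((j,b),i)$. The successor states are an idle state $\circ$ and the triples $(j,i,a)$, where $(j,i)$ is a cell and $a$ is a letter.

Each choice of words $u^1,\dots,u^J\in C$ defines dynamics that send the states with cell $(j,i)$ to $(j,i,u^j_i)$, and the other states to $\circ$. For $j\in[J]$, $A\subseteq[v]$, and $w\in C$, the feature $f_{j,A,w}$ takes the value $(j,1)$ on the states $(j,i,w_i)$ with $i\in A$, and the value $(j,0)$ elsewhere.

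Suppose $\mathcal F$ shatters at least two states. Two patterns in the product that differ in one place share a label, and so come from features with the same $j$. All the patterns therefore have the same $j$, and one of them equals $(j,1)$ throughout. Hence the dimension is at most $v$.

*Part (i).* Fix a recorder and $f=f_{j,A,w}$. Only $(j,0)$ and $(j,1)$ can be fixed-points. Consider the following learner:

> In each of $m$ trials, record one of these two labels at random. Set $p(x)=(j,1)$ if $x$ has a cell $(j,i)$ with $i\in A$, and some *witness* in $C$ has the letter $w_i$ at position $i$ and agrees with all observed letters of $u^j$. Otherwise set $p(x)=(j,0)$. At $s$, announce a label $l$ with $p(s\lhd l)=l$, if there is one.

If $u^j_i=w_i$, then $u^j$ is itself a witness. So $p$ can err only at a cell $(j,i)$ with $u^j_i\ne w_i$ that has a witness.

Among $m+1$ examples, call one *bad* if $p$ errs on it when trained on the others. The cell of a bad example occurs only once. Suppose three examples are bad. Then two of them, at positions $i\ne i'$, have $u^j$ differing from $w$ in the same component. In that component, let $(a,a')$ and $(c,c')$ be the letters of $u^j$ and $w$ at positions $i,i'$. The two witnesses supply $(c,a')$ and $(a,c')$. Thus $B$ shatters two positions, contrary to *(R3)*.

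At most two examples are bad, so by symmetry the expected error of $p$ is at most $2/(m+1)$. The announcement at $s$ is optimal whenever $p$ is right on both $s\lhd(j,0)$ and $s\lhd(j,1)$. The expected excess is therefore at most $4/(m+1)$.

*Part (ii).* Define $(l',i)\lhd l=(l,i)$. The labels $(j,0)$ and $(j,1)$ lead to the same successor, and the value of $f_{j,A,w}$ on that successor is the unique fixed-point.

Put $q=16\varepsilon$ and fix a label $l_0$. Let $\mathcal D$ give probability $q/v$ to each $(l_0,i)$ with $i\ge1$, and the rest to $(l_0,0)$. Draw $u^1,\dots,u^J$ and a cell $(j,i)$ uniformly and independently. Let $A$ contain each position independently with probability $1/4$. We test the feature $f=f_{j,A,u^j}$ at the state $s=(l_0,i)$.

Consider a model-based learner that performs at most $m$ trials. Its run does not depend on $j$, $i$, or $A$. Each trial reveals a cell with probability $q$. So $(j,i)$ stays unrevealed with probability at least $1-qm/(Jv)$.

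Condition on $(j,i)$, the learner's coins, the drawn initial states, and all letters except $u^j_i$. These determine whether $(j,i)$ is revealed. If it is not, they also determine $g$. By *(R3)*, the letter $u^j_i$ remains uniform over at least four values.

Suppose that $(j,i)$ is unrevealed, and condition also on $i\in A$. The correct forecast is then $(j,1)$. Let $P$ be the set of states on which $f$ equals $(j,1)$. Each fixed state lies in $P$ with probability at most $1/4$. For the states $(j,i,a)$ this is due to the random letter, and for all others it is due to the random set $A$.

Let $\nu_b=g(s\lhd(j,b))$ and $\nu=(\nu_0+\nu_1)/2$. The model forecasts $(j,1)$ only if $\nu_1(P)\ge1-\nu_0(P)$, that is, only if $\nu(P)\ge1/2$. Since $\mathbb E[\nu(P)]\le1/4$, the forecast is wrong with probability at least $1/2$.

Averaging the learner's guarantee over our choice of $t$ and $f$ yields
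$$\varepsilon\ \ge\ q\Big(1-\frac{qm}{Jv}\Big)\cdot\frac14\cdot\frac12\ =\ 2\varepsilon\Big(1-\frac{16\varepsilon m}{Jv}\Big).$$
Hence $m\ge Jv/(32\varepsilon)=Kv/(64\varepsilon)$. $\square$

The construction also works with the single state set $\mathcal X\cup\mathcal Y$. Let the dynamics fix the states of $\mathcal Y$, let the features treat the states of $\mathcal X$ like $\circ$, and set $y\lhd l=(l,0)$. The proof is unchanged.

Theorem 2 applies in particular to Bayesian forecasters. A posterior predictive distribution is a model, and $g_f$ is its Bayes decision. So no prior and experimental design that are chosen without regard to the feature can come close to the learner of part (i).

**Theorem 3 (Number of Trials for Learning a Model).** *Fix integers $d\ge2$ and $v\ge1$, an even $K\ge2$, and $0<\varepsilon\le1/16$. Consider all recorders, and all environments with $K$ labels in which $\mathcal F$ has dimension at most $v$ and every feature is $(m,d/m)$-learnable for all $m$. The worst-case number $M$ of trials needed by a model-based learner with excess $\varepsilon$ satisfies*
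$$\frac{K(d+v)}{128\,\varepsilon}\ \le\ M\ \le\ O\!\left(\frac{K\,\big(d+v\ln(K/\varepsilon)\big)}{\varepsilon}\right).$$

*Proof.* For the upper bound, apply Theorem 1 with $\eta=\varepsilon/(218K)$ and $m=\lceil d/\eta\rceil$.

The proof of Theorem 2 shows that its features are $(m,2/m)$-learnable. Hence $M\ge Kv/(64\varepsilon)$.

Next, repeat that construction with words of length $d$ and $C=\{0,1\}^d$. Use one feature $f_j$ for each $j$, equal to $(j,a)$ on the states $(j,i,a)$ and to $(j,0)$ elsewhere. This class has dimension at most $1$, because distinct features share no label. Each feature is $(m,d/m)$-learnable by memorizing its $d$ cells.

At an unrevealed cell, the correct forecast depends on a fair bit that is independent of the model. The forecast is wrong with probability at least $1/2$, so the same calculation gives $M\ge Kd/(64\varepsilon)$. Averaging the two lower bounds completes the proof. $\square$

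Bounded dimension is also necessary in the following sense. Consider a family of binary feature classes that is closed under deleting features and deleting successor states. If its dimensions are unbounded, then restricting to shattered sets shows that it contains a copy of every finite binary class, including those of Theorem 2. For such a family, the number of trials needed for a model is bounded in terms of $d$ and $\varepsilon$ if and only if the dimension is bounded.

## 5 Conclusions

The ability to forecast every feature yields a model of the world, but at a cost. An exact model multiplies the error by the fractional invertibility dimension. A model that is judged only by its forecasts takes additional trials in proportion to the dimension of the features, up to a logarithmic factor. Neither cost can be avoided in general.

Three questions remain open. The first is whether the logarithm in Theorem 3 is needed. The second concerns computation: our learner searches over $\mathcal T$ and $\mathcal F$, and it would be useful to know when this can be done efficiently. Since $v\le\log_2|\mathcal F|$, our lower bound does not exceed the polynomial budget that Michael allows. The third is whether a comparable bound holds when the features are forecastable only under one given recorder, where a learner may find fixed-points without being able to predict what its other announcements would cause.

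## References

[Aden-Ali *et al.*, 2023] Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy. Optimal PAC Bounds without Uniform Convergence. In *Proc. FOCS*, 2023.

[Allwein *et al.*, 2000] Erin Allwein, Robert Schapire, and Yoram Singer. Reducing Multiclass to Binary: A Unifying Approach for Margin Classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

[Asilis *et al.*, 2024] Julian Asilis, Siddartha Devic, Shaddin Dughmi, Vatsal Sharan, and Shang-Hua Teng. Regularization and Optimal Multiclass Learning. In *Proc. COLT*, 2024.

[Boucheron *et al.*, 2005] Stéphane Boucheron, Olivier Bousquet, and Gábor Lugosi. Theory of Classification: A Survey of Some Recent Advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[Brukhim *et al.*, 2022] Nataly Brukhim, Daniel Carmon, Irit Dinur, Shay Moran, and Amir Yehudayoff. A Characterization of Multiclass Learnability. In *Proc. FOCS*, 2022. arXiv:2203.01550.

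[Daniely and Shalev-Shwartz, 2014] Amit Daniely and Shai Shalev-Shwartz. Optimal Learners for Multiclass Problems. In *Proc. COLT*, 2014.

[Gopalan *et al.*, 2022] Parikshit Gopalan, Adam Kalai, Omer Reingold, Vatsal Sharan, and Udi Wieder. Omnipredictors. In *Proc. ITCS*, 2022.

[Grimm *et al.*, 2020] Christopher Grimm, André Barreto, Satinder Singh, and David Silver. The Value Equivalence Principle for Model-Based Reinforcement Learning. In *Proc. NeurIPS*, 2020.

[Hanneke *et al.*, 2026] Steve Hanneke, Farnam Mansouri, Alireza F. Pour, Amirreza Shaeiri, and Kun Wang. PAC Learning with Multiple Correct Answers. arXiv:2611.05133, 2026.

[Haussler and Long, 1995] David Haussler and Philip Long. A Generalization of Sauer's Lemma. *Journal of Combinatorial Theory, Series A*, 71(2):219–240, 1995.

[Haussler *et al.*, 1994] David Haussler, Nick Littlestone, and Manfred Warmuth. Predicting {0,1}-Functions on Randomly Drawn Points. *Information and Computation*, 115(2):248–292, 1994.

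[Januszkiewicz and Świątkowski, 2003] Tadeusz Januszkiewicz and Jacek Świątkowski. Hyperbolic Coxeter Groups of Large Dimension. *Commentarii Mathematici Helvetici*, 78(3):555–583, 2003.

[Joshi *et al.*, 2025] Nirmit Joshi, Gene Li, Siddharth Bhandari, Shiva Prasad Kasiviswanathan, Cong Ma, and Nathan Srebro. Learning to Answer from Correct Demonstrations. arXiv:2510.15464, 2025.

[Kim and Perdomo, 2023] Michael Kim and Juan Perdomo. Making Decisions under Outcome Performativity. In *Proc. ITCS*, 2023.

[Michael, 2015] Loizos Michael. Introspective Forecasting. In *Proc. IJCAI*, 2015.

[Natarajan, 1989] Balas Natarajan. On Learning Sets and Functions. *Machine Learning*, 4(1):67–97, 1989.

[Pabbaraju, 2026] Chirag Pabbaraju. The Optimal Sample Complexity of Multiclass and List Learning. arXiv:2604.24749, 2026.

[Syed and Schapire, 2007] Umar Syed and Robert Schapire. A Game-Theoretic Approach to Apprenticeship Learning. In *Proc. NIPS*, 2007.

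[Vapnik and Vashist, 2009] Vladimir Vapnik and Akshay Vashist. A New Learning Paradigm: Learning Using Privileged Information. *Neural Networks*, 22(5–6):544–557, 2009.
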